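# From Probabilistic Decision Graphs to Junction Trees – How Much Hidden Variables Can Save

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jaeger showed that every probabilistic decision graph can be turned into a junction tree of quadratic size by introducing hidden variables. We determine how far this bound can be improved for junction trees with full, nonnegative tables. For a graph with $s$ parameters and edges, the worst-case size of the smallest junction tree is $\Theta(s\log s)$ if the variables are binary, and $\Theta(s^2/\log s)$ if their ranges are unrestricted. For ranges of size at most $k\le s$ it is $\Theta(s(\log s+k/\log k))$, except that a gap of $O(\log\log s)$ remains when $\log s<k<\log^4 s$. The lower bounds hold for explicit graphs over linear orders, for every choice of hidden variables, and for every fixed total variation error below 1. If only parameters are counted and the underlying forest may branch without bound, the quadratic bound is optimal.

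## 1 Introduction

Junction trees and decision diagrams are two established data structures for exact probabilistic inference. Both answer the standard queries in time essentially linear in their size, but they achieve compactness in different ways. A junction tree stores a full table for each of a number of small sets of variables. A decision diagram stores an arbitrary pattern of transitions between states.

Jaeger (2004) compared the two, using a generalization of the probabilistic decision graphs (PDGs) of Bozga and Maler (1999). He showed that a junction tree can be converted into a PDG of linear size over the same variables, whereas the opposite conversion can be exponential. His Theorem 5.3 states that hidden variables reduce the cost of the opposite conversion to quadratic.

This leaves open whether PDGs have any real advantage over junction trees with well-chosen hidden variables. The tables in Jaeger's construction consist mostly of zeros, and its separators are no larger than the layers of the PDG. The usual lower bound arguments, which measure the information passing through one separator, therefore give no reason why linear size should be impossible.

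In this paper we address the following questions. How small can the junction tree be made (section 3)? What must its cliques reveal about the observed variables (section 4)? Is linear size attainable for binary variables (section 5)? What changes when variables have many values (section 6)? We find that the optimal overhead is logarithmic for binary variables, and that for unrestricted ranges only a logarithmic factor can be removed from the quadratic bound. The main step is a lower bound that measures how quickly a junction tree has to *exchange* its variables. The result for binary variables extends to structured probabilistic circuits (section 7).

We assume familiarity with the Markov properties of junction trees (Cowell, Dawid, Lauritzen & Spiegelhalter 1999). We also use three published results, on routing, codes and expanders, which are stated where they are needed.

## 2 Definitions

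Let $\boldsymbol X=X_1,\dots,X_n$ be the *observed* variables, with ranges $R(X_i)$ of size $k_i\ge2$. For a set $S$ of variables, $tab(S)$ is the number of its joint instantiations. Logarithms are to base 2, $[t]=\{1,\dots,t\}$, and $\langle x\rangle$ is the least of $1,2,4,\dots$ that is at least $x$.

**Definition 2.1** A *PDG* $G$ over a rooted forest $F$ on $\boldsymbol X$ consists of

- a set $V_i$ of nodes for each $X_i$, with $|V_i|=1$ if $X_i$ is a root;
- a probability vector $\boldsymbol p^\nu$ on $R(X_i)$ for each $\nu\in V_i$;
- a successor map $V_i\times R(X_i)\to V_j$ for each edge $(X_i,X_j)$ of $F$.

Following the successor maps from the roots, an instantiation $\boldsymbol x$ reaches one node $\nu_i(\boldsymbol x)$ in each $V_i$. The distribution represented is $P_G(\boldsymbol x)=\prod_i\boldsymbol p^{\nu_i(\boldsymbol x)}(x_i)$.

Put $m_i:=|V_i|k_i$. We delete unreachable nodes, so that $|V_j|\le m_i$ for each edge $(X_i,X_j)$. There are two natural measures of size:

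$$|G|:=\sum_i m_i,\qquad \|G\|:=\sum_i m_i+\sum_{(X_i,X_j)\in F}m_i .$$

The first counts parameters and is the one used by Jaeger. The second also counts the edges of $G$, which have to be stored and which inference traverses. They agree up to a constant factor if $F$ has bounded degree, in particular for linear orders. In general they do not. We work with $\|G\|$ and return to $|G|$ in theorem 6.3.

**Definition 2.2** A *junction tree* $J$ for $\boldsymbol X$ is a tree whose nodes (*cliques*) are sets of observed variables and *hidden* variables of arbitrary finite range. The cliques containing any one variable form a nonempty subtree. Each clique carries a nonnegative table, and the normalized product of the tables is a distribution $Q$. The size of $J$ is $|J|:=\sum_C tab(C)$.

We say that $J$ *$\varepsilon$-represents* $P$ if the marginal of $Q$ on $\boldsymbol X$ has total variation distance at most $\varepsilon$ from $P$. The least size of such a $J$ is denoted $jt_\varepsilon(P)$.

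This covers the junction trees of all Bayesian networks and Markov networks with hidden variables. Let $f_\varepsilon(s,k)$ be the maximum of $jt_\varepsilon(P_G)$ over all PDGs with $\|G\|\le s$ and all $k_i\le k$. Our main result is the following.

**Theorem 2.3** Fix $0\le\varepsilon<1$. As $s\to\infty$, uniformly in $k$,

$$f_\varepsilon(s,k)=\begin{cases}\Theta(s\log s)&\text{for }2\le k\le\log s,\\ \Theta(sk/\log k)&\text{for }\log^4s\le k\le s.\end{cases}$$

In particular $f_\varepsilon(s,s)=\Theta(s^2/\log s)$. For $\log s<k<\log^4s$, the value $f_\varepsilon(s,k)$ lies between $\Omega(s(\log s+k/\log k))$ and $O(sk)$. The lower bounds are attained by PDGs over linear orders, which can be taken strictly positive.

## 3 Small Junction Trees

We build a Bayesian network and its junction tree together, starting from an empty clique. A *register* is a subset of a clique already built. A *step* from a register $S$ introduces new variables, with a conditional distribution given $S$. It creates a clique consisting of $S$ and the new variables, and attaches it to the clique from which $S$ was taken. The cost of the step is the table size of the new clique. A register may be used several times, and any sequence of steps yields a junction tree.

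In this section all hidden variables are bits that are functions of $\boldsymbol X$. Each $X_i$ is introduced from a register that determines $\nu_i$, and is given the distribution $\boldsymbol p^{\nu_i}$. The marginal on $\boldsymbol X$ is therefore exactly $P_G$.

**Theorem 3.1** (Burckel, Gioan & Thomé 2014, Theorem 13) For each $b\ge1$ there is a sequence $i_1,\dots,i_{4b-3}$, containing every index in $[b]$, such that every map $\{0,1\}^b\to\{0,1\}^b$ is computed by successive assignments $y_{i_t}:=\psi_t(y_1,\dots,y_b)$ with suitable Boolean functions $\psi_t$.

**Lemma 3.2** Let a register consist of $b$ bits and a variable $X$ with at most $k$ values. Let $g:R(X)\times\{0,1\}^b\to\{0,1\}^{b'}$ and $B:=2^{\max(b,b',1)}$. At cost $O(kB\log B)$ one can obtain a register consisting of $X$ and $b'$ bits holding the value of $g$. If $X$ is absent, the cost is $O(B\log B)$.

**Proof:** Pad the register with constant bits to $\log B$ bits. Apply theorem 3.1 to $g(x,\cdot)$ for each $x$. The sequence of indices does not depend on $x$. Each assignment is thus one step, which introduces a fresh bit as a function of the register and then drops the old bit. There are $O(\log B)$ steps of cost at most $2kB$. □

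**Theorem 3.3** If $\|G\|\le s$ and all $k_i\le k$, then $jt_0(P_G)=O(s(k+\log s))$.

**Proof:** A *code* for $X_i$ is a register of $\log\langle|V_i|\rangle$ bits holding the number of $\nu_i$. For a root the code is empty. From a code for $X_i$, introduce $X_i$ together with a binary copy of its value. This costs $\langle|V_i|\rangle k_i\langle k_i\rangle\le4m_ik_i$. The code and the copy form a register of table size at most $4m_i$. From it, lemma 3.2 produces a code for any successor of $X_i$ at cost $O(m_i\log s)$. Now sum over the variables and edges of $F$. □

The term $sk$ is the cost of removing observed variables from the register. To reduce it, we first show that the leading cost of a removal depends only on the number of states that must be distinguished afterwards.

**Lemma 3.4** Let a register consist of $\log t$ bits and a variable $X$ with at most $k$ values. Let $g:R(X)\times[t]\to[w]$ and $r:=\langle t\sqrt k\rangle$. A register of $\log\langle w\rangle$ bits holding the value of $g$ can be obtained at cost

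$$O\big(kw+(w+kr)\log(w+r)\big).$$

**Proof:** We use hashing with an overflow area. Place the elements of $[w]$ at random in distinct cells of an array with $r$ rows and $\langle w/r\rangle$ columns. Two given elements share a row with probability at most $1/r$. Call $(x,y)$ *bad* if some $g(x,y')\ne g(x,y)$ lies in the row of $g(x,y)$. The expected number of bad pairs is at most $kt^2/r\le r$. Fix a placement with at most $r$ bad pairs.

Add $r$ further rows. Assign each bad pair $(x,y)$ its own new row, and write $g(x,y)$ in the first cell of that row. Assign every other pair the original row of $g(x,y)$. Now $x$ and the assigned row determine a cell in that row containing $g(x,y)$. The array has $O(w+r)$ cells.

By lemma 3.2, replace the bits of the register with the assigned row, at cost $O(kr\log 2r)$. Introduce the column in one step, at cost $O(k(w+r))$, and drop $X$. Finally, replace row and column with the content of the cell, at cost $O((w+r)\log(w+r))$. □

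It therefore pays to keep a variable of large range in the register until the PDG becomes narrow.

**Theorem 3.5** If $\|G\|\le s$ and all $k_i\le k$, then $jt_0(P_G)=O(sk/\log k+sk^{0.7}\log s)$.

**Proof:** Call $X_i$ *large* if $k_i>k^{0.9}$, and *small* otherwise. For large $X_i$ put $t_i:=\langle|V_i|\rangle$ and $\rho_i:=k^{0.9}$. For small $X_j$ with a predecessor $X_p$ for which $t_p$ is defined, put $t_j:=t_p\langle k_j\rangle$ and $\rho_j:=|V_j|/t_j$. Whenever these numbers are defined,

$$\rho_pt_p\le2m_p.\tag{1}$$

Let $\tau\in[k^{0.8},k^{0.9}]$ be a threshold, to be chosen later. A variable $X_j$ is *carried* if it is large, or if it is small, its predecessor is carried, and $\rho_j\ge\tau$. All carried variables satisfy $\rho_j\ge\tau$. An edge $(X_p,X_j)$ is a *release edge* if $X_p$ is carried and $X_j$ is either large or not carried.

We process $F$ from the roots. Variables that are large or not carried start from a code. After processing a carried $X_p$, we will have a register consisting of one large variable and $\log t_p$ bits, which determines $\nu_p$ and $X_p$.

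- If $X_j$ is not carried, proceed as in theorem 3.3. This costs $O(m_jk^{0.9})$, plus $O(m_j\log s)$ for the code of each successor.
- If $X_j$ is large, introduce it and keep it together with its code. This costs at most $2m_j$.
- If $X_j$ is small and carried, start from the register of its predecessor. Introduce $X_j$ and a binary copy, and drop $X_j$. This costs at most $kt_jk_j\le km_j/\tau\le k^{0.2}m_j$.
- On a release edge $(X_p,X_j)$, obtain a code for $X_j$ by lemma 3.4. Here $w=|V_j|\le m_p$, and (1) gives $r\le2t_p\sqrt k\le4m_pk^{-0.3}$. The cost is $O(k|V_j|+k^{0.7}m_p\log s)$.

As $k^{0.9}=O(k/\log k)$, only the terms $k|V_j|$ for release edges remain to be bounded. If $X_j$ is large, then $k|V_j|\le k^{0.1}m_j$. If $X_j$ is small, the edge can be a release edge only when $\rho_j<\tau\le\rho_p$. By (1),

$$\log\frac{\rho_p}{\rho_j}\le\log\frac{2m_p}{|V_j|}+\log\langle k_j\rangle\le\frac{2m_p}{|V_j|}+k_j .$$

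The numbers $\rho_j$ do not depend on $\tau$. Choose $\log\tau$ uniformly from its interval, which has length $(\log k)/10$. The expected sum of $|V_j|$ over release edges with small $X_j$ is then at most

$$\frac{10}{\log k}\sum_{(X_p,X_j)\in F}(2m_p+m_j)\le\frac{20s}{\log k}.$$

Some $\tau$ attains this bound, which completes the proof. □

## 4 What a Clique Reveals

In sections 4 to 6, $J$ is a junction tree with distribution $Q$ that $\varepsilon$-represents a distribution $P$ with support $\Omega$. We put

$$\eta:=1-\varepsilon,\qquad K:=256/\eta,\qquad c:=\eta/(2K)=\eta^2/512 .$$

For $B\subseteq\Omega$ we have $P(\Omega\setminus B)\le Q(\boldsymbol X\in\Omega\setminus B)+\varepsilon$, and hence

$$P(B)\ge\eta-Q(\boldsymbol X\in\Omega\setminus B).\tag{2}$$

If a quantity can be computed on both sides of a separator, then the separator determines it. We need a version of this principle that tolerates errors.

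**Definition 4.1** A *cut* is a triple $(L,S,L')$, where $S$ is a set of variables and $L,L'$ partition $\boldsymbol X$ and are independent given $S$ under $Q$. Let $\phi$ be a function on $\Omega$.

- A set $L\subseteq\boldsymbol X$ *narrows* $\phi$ if $\phi$ takes at most 8 values on the elements of $\Omega$ that extend any one instantiation of $L$.
- A set $S$ of variables *lists* $\phi$ if one can assign to each instantiation $\sigma$ of $S$ a set $\mathcal L(\sigma)$ of at most $K$ values, such that $Q(\boldsymbol X\in\Omega,\ \phi(\boldsymbol X)\notin\mathcal L(S))\le\eta/4$.

**Lemma 4.2** Let $E\subseteq\boldsymbol X$.

(a) If $(L,S,L')$ is a cut, and both $L\cup E$ and $L'\cup E$ narrow $\phi$, then $S\cup E$ lists $\phi$.

(b) Suppose that $S\cup E$ lists $\phi$, and that under $P$, given any possible instantiation of $E$, $\phi$ is uniform on at least $d$ values. Then $tab(S)\ge cd$.

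**Proof:** (a) Let $\Phi$ and $\Phi'$ be the sets of values of $\phi$ compatible with the instantiations of $L\cup E$ and $L'\cup E$, respectively. These random sets have at most 8 elements. They are independent given $S\cup E$, because conditioning on $E\cap L$ and $E\cap L'$ preserves the independence of $L$ and $L'$. For an instantiation $\sigma$ of $S\cup E$ of positive probability, let

$$\mathcal L(\sigma):=\{a\mid Q(a\in\Phi\mid\sigma)\ge\eta/32\}.$$

Let all other lists be empty. Since $\sum_aQ(a\in\Phi\mid\sigma)\le8$, we have $|\mathcal L(\sigma)|\le K$. If $\boldsymbol X\in\Omega$, then $\phi(\boldsymbol X)\in\Phi\cap\Phi'$. Given $\sigma$, the probability of failure is thus at most

$$\sum_{a\notin\mathcal L(\sigma)}Q(a\in\Phi\mid\sigma)\,Q(a\in\Phi'\mid\sigma)\le8\cdot\eta/32=\eta/4 .$$

(b) Let $B$ be the set of $\boldsymbol x\in\Omega$ for which $\phi(\boldsymbol x)$ lies in some list $\mathcal L(\sigma)$ with $\sigma$ agreeing with $\boldsymbol x$ on $E$. Then $P(B)\le K\,tab(S)/d$, while (2) gives $P(B)\ge3\eta/4$. □

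A junction tree may distribute the observed variables over its cliques in any way. We control this with an error-correcting code. Naor and Naor (1993) construct linear maps $enc:\mathbb F_2^\ell\to\mathbb F_2^N$ with $N=O(\ell)$ such that

$$\Big|\frac1N\sum_{j=1}^N(-1)^{enc(u)_j}\Big|\le\frac18\qquad(u\ne0).\tag{3}$$

In particular, $enc$ is injective and $N\ge2$. The following consequence is standard.

**Lemma 4.3** The values of any $N/4$ or more coordinates of $enc(u)$ are compatible with at most 8 values of $u$.

**Proof:** Let $U$ be the subspace of messages whose codewords vanish on the given coordinates. The average of $(-1)^{enc(u)_j}$ over $u\in U$ is 1 if coordinate $j$ vanishes on $U$, and 0 otherwise. Averaging over $j$ and using (3) gives $1/4\le1/|U|+1/8$. □

For each observed variable fix a *home*, that is, a clique containing it. Let $\boldsymbol Y$ be a set of $N\ge2$ observed variables. A *centre* of $\boldsymbol Y$ is a clique $C_{\boldsymbol Y}$ such that each component of $J-C_{\boldsymbol Y}$ is home to at most $N/2$ members of $\boldsymbol Y$. A centre exists, since every weighted tree has a centroid.

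**Lemma 4.4** There is a cut $(L,C_{\boldsymbol Y},L')$ with at least $N/4$ members of $\boldsymbol Y$ on each side.

**Proof:** Group the observed variables by the component containing their home. Those with home $C_{\boldsymbol Y}$ form singleton groups. The groups are mutually independent given $C_{\boldsymbol Y}$, and each has at most $N/2$ members of $\boldsymbol Y$. Add groups to $L$ until it has at least $N/4$ members of $\boldsymbol Y$. It then has at most $3N/4$. □

## 5 Binary Variables

Let $\ell\ge2$ and $w:=2^\ell$. There is a 4-regular bipartite graph with $w$ vertices on each side whose biadjacency matrix has second singular value at most $2\sqrt3$ (Marcus, Spielman & Srivastava 2015). Such a graph, possibly with multiple edges, can be found in time polynomial in $w$ (Cohen 2016). Splitting it into perfect matchings gives four permutations of $\{0,1\}^\ell$. The average $M$ of their matrices has norm at most $\lambda:=\sqrt3/2$ on vectors with sum zero. We index the permutations as $\pi_a$, with $a\in\{000,011,101,110\}$.

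**Example 5.1** Choose $u\in\{0,1\}^\ell$ and bit triples $A_1,\dots,A_\ell$ of even parity, all uniformly and independently. Put

$$v:=\pi_{A_\ell}\circ\dots\circ\pi_{A_1}(u),\qquad\boldsymbol Y:=enc(u),\qquad\boldsymbol Z:=enc(v).$$

Let $P_\ell$ be the distribution of the $2N+3\ell$ bits $\boldsymbol Y,A_1,\dots,A_\ell,\boldsymbol Z$. Both $u$ and $v$ are functions on its support.

In this variable order, $P_\ell$ has a PDG with at most $4w$ nodes per variable. Within $\boldsymbol Y$, a node records the codeword prefix read so far. Within the triples, it records the current point of the walk and the bits read from the current triple. Within $\boldsymbol Z$, it records $v$. The size is $O(w\ell)$.

**Theorem 5.2** For every $\varepsilon<1$ and all sufficiently large $\ell$,
$$jt_\varepsilon(P_\ell)\ge2^{-19}(1-\varepsilon)^2w\ell^2 .$$

The idea is as follows. All cliques between $\boldsymbol Y$ and $\boldsymbol Z$ have size $\Omega(w)$. If two such cliques of size $O(w)$ share many variables, these variables divide the states into small blocks which the walk must respect. On an expander this is possible for only a constant number of moves. The junction tree must therefore exchange $\Omega(\ell)$ bits every few moves, at a cost of $\Omega(w)$ per bit. We also have to show that larger cliques do not help.

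Let $C_1,\dots,C_r$ be the path in $J$ from $C_1=C_{\boldsymbol Y}$ to $C_r=C_{\boldsymbol Z}$, and let $D_t:=tab(C_t)$. The *position* of an observed variable is the index of the path clique nearest to its home. For $t<r$, the variables of positions $\le t$ and $>t$ are the two sides of a cut, whose middle set can be taken to be $C_t\cap C_{t+1}$, $C_t$ or $C_{t+1}$. By the definition of a centre, its left side contains at least half of $\boldsymbol Y$, and its right side at least half of $\boldsymbol Z$. Let $\sigma_t$ be the number of triples that are *split at $t$*, meaning that they have bits on both sides.

**Lemma 5.3** For $t<r$, $\ tab(C_t\cap C_{t+1})\ge cw2^{\sigma_t}$.

**Proof:** Let $E$ contain all unsplit triples and, from each split triple, one of the two bits that lie on the same side. Either side together with $E$ contains at least two bits of every triple, and so determines all triples on $\Omega$. Given the triples, $u$ and $v$ determine each other. By lemma 4.3, either side together with $E$ therefore narrows $\phi:=(u,A_1,\dots,A_\ell)$. Given $E$, this $\phi$ is uniform on $w2^{\sigma_t}$ values. Apply lemma 4.2. □

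**Lemma 5.4** Let $1\le p\le q\le r$ and $m:=tab(C_p\cap C_q)$. Let $\mu(p,q)$ be the number of triples all of whose bits have positions in $[p,q]$. Then

$$\frac\eta2\le\frac{K^2D_pD_q}{mw^2}+K\lambda^{\mu(p,q)}\frac{\sqrt{D_pD_q}}{w}.\tag{4}$$

**Proof:** Let $E$ consist of the bits of all other triples. We claim that $C_p\cup E$ lists $u$. For $p=1$, both sides of the cut in lemma 4.4 narrow $u$. For $p>1$, use the cut between positions $<p$ and $\ge p$, with middle set $C_p$. Its left side contains half of $\boldsymbol Y$. Its right side together with $E$ contains all triples and half of $\boldsymbol Z$. In both cases lemma 4.2(a) proves the claim. Symmetrically, $C_q\cup E$ lists $v$.

Let $e$ be an instantiation of $E$, and $z$ one of $C_p\cap C_q$. Let $U_{e,z}$ be the union of the lists for $u$ over all instantiations of $C_p\cup E$ that agree with $e$ and $z$. Define $U'_{e,z}$ in the same way from the lists for $v$. Then

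$$|U_{e,z}|\le KD_p/m,\qquad|U'_{e,z}|\le KD_q/m.\tag{5}$$

Let $B$ be the set of $\boldsymbol x\in\Omega$ such that $(u,v)\in U_{e,z}\times U'_{e,z}$ for some $z$, where $e$ is the restriction of $\boldsymbol x$ to $E$. If $\boldsymbol X\in\Omega$ and neither list fails, then the actual value of $C_p\cap C_q$ is such a $z$. So $Q(\boldsymbol X\in\Omega\setminus B)\le\eta/2$, and (2) gives $P_\ell(B)\ge\eta/2$.

Under $P_\ell$ and given $e$, the point $u$ is uniform. The transition matrix from $u$ to $v$ is a product of permutation matrices and $\mu(p,q)$ copies of $M$. All factors are doubly stochastic, so the product has norm at most $\lambda^{\mu(p,q)}$ on vectors with sum zero. Decomposing the indicator vectors of sets $U,U'$ into constant and zero-sum parts gives

$$P_\ell(u\in U,\ v\in U'\mid e)\le\frac{|U||U'|}{w^2}+\lambda^{\mu(p,q)}\frac{\sqrt{|U||U'|}}w .$$

Insert (5), sum over the $m$ values of $z$, and average over $e$. This bounds $P_\ell(B)$ by the right side of (4). □

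**Proof of theorem 5.2:** We may assume $|J|\le cw\ell^2$. Put $\kappa_t:=D_t/(cw)\le\ell^2$. For $t<r$ let $d_t:=\log tab(C_t\setminus C_{t+1})$, the number of bits dropped after $C_t$. Lemma 5.3 gives

$$\kappa_t\ge2^{\sigma_t+d_t}\ge1\qquad(t<r).\tag{6}$$

In particular $d_t\le2\log\ell$.

Suppose that $d_p+\dots+d_{q-1}\le\ell/2$. Every variable of $C_p\setminus C_q$ belongs to $C_t\setminus C_{t+1}$ for some $p\le t<q$, so $D_p/m\le\sqrt w$. The first term on the right of (4) is then at most $K^2c\ell^2/\sqrt w$, which is below $\eta/4$ for large $\ell$. Since $Kc=\eta/2$, we obtain $\lambda^{-\mu(p,q)}\le2\sqrt{\kappa_p\kappa_q}$. As $\lambda^{-5}>2$, this implies

$$\mu(p,q)\le5+\tfrac52(\log\kappa_p+\log\kappa_q).\tag{7}$$

Scan the indices $1,\dots,r-1$ and divide them into consecutive intervals, closing an interval as soon as the sum of its $d_t$ reaches $\ell/8$. This yields intervals $I_1,\dots,I_h$ ($h\ge0$) and a remainder with sum below $\ell/8$. For large $\ell$, each $I_j$ has sum at most $\ell/4$. Choose $p_j\in I_j$ with $\kappa_{p_j}$ minimal, and put $p_0:=1$ and $p_{h+1}:=r$. Then (7) applies to each pair $p_j,p_{j+1}$.

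Each of the $\ell$ triples is split at one of $p_1,\dots,p_h$, or has all its positions in some $[p_j,p_{j+1}]$. By (6) and (7),

$$\ell\le\sum_{j=1}^h\sigma_{p_j}+\sum_{j=0}^h\mu(p_j,p_{j+1})\le5+10\log\ell+\sum_{j=1}^h(5+6\log\kappa_{p_j}).$$

For $\kappa\ge1$ we have $5+6\log\kappa\le17\sqrt\kappa$. Hence, for large $\ell$,

$$\sum_{j=1}^h\sqrt{\kappa_{p_j}}\ge\ell/34.\tag{8}$$

For $t\in I_j$, the number $\kappa_t$ is at least $\kappa_{p_j}$ and at least $2^{d_t}$. Taking the geometric mean gives $\kappa_t\ge\sqrt{\kappa_{p_j}}\,2^{d_t/2}\ge\sqrt{\kappa_{p_j}}\,d_t/2$. With (8),

$$|J|\ge cw\sum_{j=1}^h\sum_{t\in I_j}\kappa_t\ge cw\,\frac\ell{16}\sum_{j=1}^h\sqrt{\kappa_{p_j}}\ge\frac{cw\ell^2}{544}\ge2^{-19}\eta^2w\ell^2 .\qquad\square$$

## 6 Variables with Large Ranges

A hidden variable can be split into bits that are dropped one at a time. An observed variable has to be dropped at once. The next example shows that this causes a much larger overhead. Again $w=2^\ell$.

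**Example 6.1** Let $T$ be a single variable, uniform on $\{0,1\}^\ell\times[\ell]$, and let $u$ be its first component. Let $\boldsymbol A$ consist of $\ell$ further independent uniform bits. Put $v:=u\oplus\boldsymbol A$ and $\boldsymbol Z:=enc(v)$. In the order $T,\boldsymbol A,\boldsymbol Z$, a PDG needs one node for $T$ and $w$ nodes for each of the $O(\ell)$ bits.

Let $P_{\ell,g}$ be the distribution of $g$ independent copies of these variables. It has a PDG over a linear order of size at most $\alpha gw\ell$, for an absolute constant $\alpha\ge1$.

**Theorem 6.2** For $\varepsilon<1$ and $\ell,g\ge1$, $\ jt_\varepsilon(P_{\ell,g})\ge cgw^2\ell$.

**Proof:** Consider one copy, and regard the variables of the other copies as hidden. Marginalization does not increase total variation distance. We show that some clique containing $T$ has table size at least $cw^2\ell$.

First suppose $T\in C_{\boldsymbol Z}$. By lemmas 4.3, 4.4 and 4.2(a), $C_{\boldsymbol Z}$ lists $v$. As it contains $T$, it also lists the pair $(T,v)$, which is uniform on $w^2\ell$ values. Lemma 4.2(b) gives the claim.

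Otherwise, let $C$ be the clique containing $T$ that is nearest to $C_{\boldsymbol Z}$, and let $C'$ be the next clique towards $C_{\boldsymbol Z}$. Dividing the observed variables by the side of this edge on which their homes lie gives a cut with middle set $C\cap C'$. It has $T$ on one side and at least half of $\boldsymbol Z$ on the other. Together with $E:=\boldsymbol A$, either side narrows $u$. Lemma 4.2 gives $tab(C\cap C')\ge cw$. Since $T\in C\setminus C'$, we get $tab(C)\ge w\ell\cdot cw$.

Select such a clique for every copy. A clique selected for $i\ge2$ copies has table size at least $(w\ell)^i\ge\frac i2(w\ell)^2\ge icw^2\ell$. Summing over the selected cliques proves the theorem. □

**Proof of theorem 2.3:** The upper bounds follow from theorem 3.3 for $k<\log^4s$. For $k\ge\log^4s$ they follow from theorem 3.5, because then $k^{0.7}\log s\le k^{0.95}=O(k/\log k)$.

Theorem 5.2, with the largest $\ell$ for which the PDG has size at most $s$, gives the lower bound $\Omega(s\log s)$. For $k<2\alpha$ this dominates $sk/\log k$. For $k\ge2\alpha$, take the largest $\ell$ with $\alpha w\ell\le k$, and $g:=\lfloor s/k\rfloor$. The PDG of example 6.1 then has size at most $s$ and ranges of size at most $k$. Since $w\ell=\Theta(k)$ and $w=\Theta(k/\log k)$, theorem 6.2 gives $\Omega(sk/\log k)$.

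To obtain strictly positive examples, perturb the parameters so little that the distribution moves by at most $\eta/2$. Then apply the bounds for the original distribution with error $\varepsilon+\eta/2<1$. □

Finally we consider the parameter count $|G|$, for which Jaeger's theorem gives $jt_0(P_G)=O(|G|^2)$. With unbounded branching this cannot be improved at all. The example has quadratically more edges than parameters.

**Theorem 6.3** For each $w=2^\ell$ there is a PDG with $|G|\le5w$ and $jt_\varepsilon(P_G)\ge cw(w-1)$ for all $\varepsilon<1$.

**Proof:** Let $X_0$ be uniform on $\mathbb F_2^\ell$, and let $Z_a:=a\cdot X_0$ for each nonzero $a\in\mathbb F_2^\ell$. Over the star with root $X_0$, two nodes suffice for each $Z_a$. Thus $|G|\le5w$.

Let $J_0$ be the subtree of cliques containing $X_0$. For $C\in J_0$, let $\boldsymbol Z_C$ be the set of those $Z_a$ whose home has $C$ as its nearest clique in $J_0$. The branches that leave $J_0$ at $C$ share only variables of $C\setminus\{X_0\}$ with the rest of $J$. So $X_0$ and $\boldsymbol Z_C$ are independent given $C\setminus\{X_0\}$.

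Regard the other $Z_a$ as hidden. Both sides of this cut determine the value of $\boldsymbol Z_C$ on the support. That value is uniform on $2^d$ possibilities, where $d$ is the rank of the vectors $a$ concerned, and $2^d\ge|\boldsymbol Z_C|$. By lemma 4.2, $tab(C)\ge w\cdot c|\boldsymbol Z_C|$. Now sum over $C\in J_0$. □

## 7 Structured Circuits

The result for binary variables extends to smooth, structured decomposable probabilistic circuits. We use the normal form of Zhang, Wang, Arenas and Van den Broeck (2025). The root is a sum node, and the children of sum nodes are product nodes. Each product node has two children, which are sum nodes or univariate input distributions. Product nodes split their variables according to one fixed binary tree, the *vtree*. The size is the number of edges.

**Theorem 7.1** Fix $0\le\varepsilon<1$. Over all such circuits of size at most $s$ on binary variables, the maximum of $jt_\varepsilon$ is $\Theta(s\log s)$.

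**Proof:** A PDG over a linear order is such a circuit of linear size: a node $\nu\in V_i$ becomes the weighted sum over $x$ of the indicator of $X_i=x$ times the corresponding successor. The lower bound therefore follows from theorem 5.2.

For the upper bound, a *choice* at an inner vtree node $t$ is an edge leaving a sum node whose variables are those below $t$. A choice at a leaf is an input node for its variable together with a value. There are $O(s)$ choices. Each has a weight and an *owner*, namely its sum node or input node.

Select one choice $e_t$ for every $t$. Call the selection *consistent* if, for each child $t'$ of each $t$, the owner of $e_{t'}$ is the corresponding child of the product node to which $e_t$ leads. Expanding the circuit shows that its value at $\boldsymbol x$ is the sum, over consistent selections agreeing with $\boldsymbol x$, of the product of the weights.

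For each $t$, create a clique of hidden bits encoding $e_t$, together with the observed variable if $t$ is a leaf. Its table holds the weight of $e_t$, and zero for unused bit patterns or a disagreeing observed value.

The consistency condition for an edge $(t,t')$ equates a function of $e_t$ with a function of $e_{t'}$. Compute both by lemma 3.2, along two chains of cliques. The output bits are fresh, since every bit position is overwritten. Identify the output bits of the two chains and join their last cliques. This preserves the junction tree property. Summing out the new bits leaves exactly the indicator of the condition. The cost is $O(\log s)$ times the number of choices at $t$ and $t'$, so the total is $O(s\log s)$. □

## 8 Related Work

The closest result is Theorem 5.3 of Jaeger (2004), whose idea of representing the node reached in each $V_i$ by a hidden variable is the starting point of section 3. He also observed that his junction trees become linear if zero entries are omitted, which is correct when edges are included in the size. Our lower bounds show that no choice of hidden variables achieves the same with full tables. We know of no earlier superlinear lower bound, or subquadratic upper bound, for this conversion.

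Auxiliary variables have long been used to exploit local structure in Bayesian networks (Boutilier, Friedman, Goldszmidt & Koller 1996, Vomlel 2002). Zhao, Melibari and Poupart (2015) translate sum-product networks into Bayesian networks whose tables are themselves decision diagrams. Zhang et al. (2025) translate structured circuits into latent tree models. Section 7 uses the same latent variable interpretation, but their tables, written out in full, can be quadratic in the size of a sparse circuit.

The routing technique is not ours. It goes back to switching networks (Beneš 1965), and Burckel et al. (2014) survey its extension to arbitrary maps. Dao et al. (2020) use it to express sparse matrices as products of butterfly matrices with logarithmic overhead. Theorem 3.3 is the counterpart of their result for junction trees. Shannon (1950) showed by counting that a network realizing all permutations of $w$ items needs $\Omega(w\log w)$ switches. Theorem 5.2, in contrast, concerns four explicit permutations. It charges $\Omega(w\log w)$ for each application, allows arbitrary real parameters, and tolerates any fixed error below 1.

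Lower bounds in the presence of auxiliary variables are known for the width of CNF encodings (Briquel, Koiran & Meer 2011, Mengel & Wallon 2020) and for the cost of tensor networks (Austrin, Kaski & Kubjas 2019). They rest on the communication complexity or rank of a single cut, and lemma 4.2 belongs to this tradition. For $P_\ell$, every cut in the natural order has nonnegative rank $O(w)$, so even the sum over these cuts gives only $O(w\ell)$. The additional factor comes from lemma 5.4, which applies expander mixing (Alon & Chung 1988) to the variables shared by two cliques.

## 9 Conclusion

Hidden variables do not make junction trees as compact as PDGs. With edges included in the size, the worst-case overhead is logarithmic for binary variables and of order $s/\log s$ for unrestricted ranges. Allowing a fixed total variation error below 1 changes neither rate. Hidden bits that are functions of the observed variables suffice to attain both.

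Two questions remain. For ranges between $\log s$ and $\log^4s$, our bounds differ by a factor of up to $O(\log\log s)$. Also, the lower bounds use the nonnegativity of the tables, and we have not determined whether signed tables can do better.
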